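# On the Collapse of Continuous Structure Learning to the Empty Graph under Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous methods for learning directed acyclic graphs (DAGs) enforce acyclicity through a growing penalty. If each subproblem is solved to approximate stationarity, every limit point is known to be a DAG. In practice, the subproblems are often handed to Adam or RMSprop, which appear to cope with the resulting ill-conditioning. We determine what these solvers return. Let $\eta$ be the learning rate, $\alpha$ the Lagrange multiplier and $\rho$ the penalty coefficient. Once $\alpha+\rho^{1/3}$ exceeds $\eta^{-2-\delta}$, and up to exponentially large values, stochastic Adam erases every edge with high probability, whatever the data and the starting point. The result covers the usual constraint terms of the linear, nonlinear, and confounded cases. We prove that both thresholds, $\alpha\approx\eta^{-2}$ and $\rho\approx\eta^{-6}$, have optimal exponents, and that a broad class of analytic constraint terms suffers the same collapse. Finally, we construct an infinitely differentiable constraint term for which the learning rate can be chosen independently of the penalty.

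## 1 Introduction

Zheng et al. (2018) turned score-based learning of DAGs into a continuous problem, in which a score $f(\theta)$ is minimized subject to a smooth acyclicity constraint $h(\theta)=0$. The formulation has been extended to nonlinear models (Yu et al., 2019; Lachapelle et al., 2020; Zheng et al., 2020) and to unobserved confounding (Bhattacharya et al., 2021). It is usually solved by the augmented Lagrangian method (ALM), the quadratic penalty method (QPM), or a growing linear penalty (Bello et al., 2022).

The gradient of $h$ vanishes at every DAG, so the classical theory of ALM does not apply (Wei et al., 2020; Ng et al., 2022). Ng et al. (2022) proved that the limit points of QPM are nevertheless DAGs when the penalty coefficient tends to infinity. Their theorem takes approximately stationary points of the subproblems as given. They studied the solvers experimentally and found that Adam handles large penalties far better than gradient descent with momentum, although in the linear case it is less stable than L-BFGS. Adam and RMSprop are the solvers in many implementations (Yu et al., 2019; Lachapelle et al., 2020; Bello et al., 2022). This leaves a basic question: how large a penalty can they tolerate, and which DAG do they return beyond that point?

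**Contributions.** We analyze the exact Adam recursion, with momentum and fixed decay rates.

1. Above a threshold, the returned DAG is the empty graph (Theorem 2). This holds in any dimension, from any starting point, and at any fixed positive level of gradient noise. The collapse extends to general analytic constraint terms (Theorem 3).
2. The threshold is $\alpha+\rho^{1/3}\approx\eta^{-2}$, and neither exponent can be improved (Theorems 4 and 5).
3. A $C^\infty$ constraint term with the same zero set, and with no infeasible stationary point, removes the threshold (Theorem 6).

Other convergence results in this area concern optimality conditions (Wei et al., 2020), gradient flow on two variables (Deng et al., 2023), or the landscape under nonnegative weights (Rey et al., 2026). The effect studied here is invisible to such analyses, because it is caused by the step size.

The idea that oscillations push an optimizer toward flat regions comes from work on the edge of stability (Cohen et al., 2022; Damian et al., 2023). For Adam, there are continuous-time models of this regime (Cohen et al., 2025; Regis and Chewi, 2026) and rigorous results on rank-one quadratics (Fong and Yang, 2026). The closest theorem is that of Li et al. (2025), who derive a sharpness-reducing diffusion limit for a fixed loss near a smooth manifold of minimizers. Our setting differs in that the curvature diverges as $\eta\to0$, the feasible set is singular, and the iterates may start far from it.

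**Organization of the paper.** Section 2 reviews the formulation and the solver. Section 3 states the collapse, Section 4 shows that its threshold is sharp, and Section 5 gives the new constraint term. Section 6 concludes. The proofs are in the appendices.

## 2 Background

### 2.1 Continuous Constrained Formulation

Let $\theta$ be the parameter vector and $E$ the set of coordinates that represent edges. The constraint term depends only on $\theta_E$, and self-loops are fixed at zero. In the linear case, $\theta$ is the weighted adjacency matrix $W$ on $d\ge2$ nodes, and the common choices are

$$h_{\exp}(W)=\operatorname{tr}e^{W\odot W}-d,\qquad h_{\rm poly}(W)=\operatorname{tr}(I+\mu W\odot W)^d-d,$$

and $h_{\rm ldet}(W)=-\log\det(I-W\odot W)$. In the nonlinear case, $\theta_E$ consists of the first-layer weights of $d$ networks, and $W_{ij}^2$ is replaced by the sum of the squared weights from input $i$ in network $j$. In the confounded case, $\theta_E$ also contains the off-diagonal noise covariances $\Omega_{ij}$, and the bow-free constraint term is $h_{\exp}(W)+\sum_{i\ne j}W_{ij}^2\Omega_{ij}^2$.

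Each subproblem minimizes

$$L(\theta)=f(\theta)+\alpha h(\theta)+\frac\rho2h(\theta)^2,\qquad \alpha,\rho\ge0,$$

starting from the previous solution. QPM takes $\alpha=0$. ALM updates $\alpha_{k+1}=\alpha_k+\rho_kh(\theta^{(k)})$, where $\theta^{(k)}$ is the output of the $k$-th subproblem. The final graph is obtained by deleting the edge coordinates whose magnitude is below a threshold $\omega$.

**Theorem 1 (Ng et al., 2022, Theorem 3).** *Let $f$ and $h$ be continuously differentiable, with $h(\theta)=0$ if and only if $\nabla h(\theta)=0$. If QPM is run with $\rho_k\to\infty$ and the subproblem gradients at the outputs $\theta^{(k)}$ are bounded, then all limit points of $\theta^{(k)}$ are feasible.*

### 2.2 Solving the Subproblems with Adam

Let $q(\theta)=(\alpha+\rho h(\theta))\nabla h(\theta)$ be the gradient of the penalty. Let $u_t$ be the stochastic gradient of the score at step $t$, including any regularizer. Adam (Kingma and Ba, 2015) starts from $m_{-1}=v_{-1}=0$ and iterates, coordinatewise,

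$$
\begin{aligned}
g_t&=u_t+q(\theta_t), & m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,\\
v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2, & \theta_{t+1}&=\theta_t-\eta_t\,\frac{m_t}{\sqrt{v_t}+\varepsilon_t}.
\end{aligned}\tag{1}
$$

We fix $\varepsilon>0$ and $0\le\beta_1<\sqrt{\beta_2}<1$, which includes the default values. With bias correction, $\eta_t=\eta\sqrt{1-\beta_2^{t+1}}/(1-\beta_1^{t+1})$ and $\varepsilon_t=\varepsilon\sqrt{1-\beta_2^{t+1}}$. Without it, $\eta_t=\eta$ and $\varepsilon_t=\varepsilon$. Both versions are allowed. RMSprop is the second version with $\beta_1=0$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on the quantities declared fixed, and never on $\eta$, $\alpha$, $\rho$, $t$ or $\theta_0$. We write $A\asymp B$ for $cB\le A\le CB$.

## 3 Collapse to the Empty Graph

### 3.1 Conditions on the Constraint Term and the Noise

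Fix a box $\mathcal B=\{\theta:|\theta_i|\le R_i\text{ for all }i\in E\}$.

**Assumption 1.** *We have $h(\theta)=H(\theta_E\odot\theta_E)$, where $H(z)$ is a power series with nonnegative coefficients and no constant term, and the series converges for $\theta$ in a slightly larger box. Every $i\in E$ has a partner $j\in E\setminus\{i\}$ such that $z_iz_j$ has a positive coefficient.*

All constraint terms in Section 2.1 satisfy this on every box, provided that for $h_{\rm ldet}$ the box lies in its domain. The partner of a directed edge is the reverse edge, and the partner of $\Omega_{ij}$ is $W_{ij}$.

**Assumption 2.** *There are $G,\sigma>0$ such that, whenever $\theta_t\in\mathcal B$ and $i\in E$, we have $|u_{t,i}|\le G$, and the variance of $u_{t,i}$ given the past is at least $\sigma^2$.*

The level $\sigma$ may be arbitrarily small, and $u_t$ need not be unbiased. Some condition of this kind is necessary, since noiseless Adam never leaves an exact stationary point.

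Assumption 2 holds almost surely for minibatch least squares, with or without $\ell_1$ regularization, when the data matrix $\mathbf X\in\mathbb R^{n\times d}$ has a density and $n>d$. Indeed, the variance in coordinate $(i,j)$ vanishes only if $\mathbf X_{ai}(\mathbf X-\mathbf XW)_{aj}$ is the same for all rows $a$. This forces a linear dependence among the columns of $\mathbf X$ and the vector $(1/\mathbf X_{ai})_a$, an event of probability zero. Compactness of the box then gives $\sigma>0$. For other scores with bounded gradients, adding arbitrarily small independent bounded noise suffices.

### 3.2 Main Result

Define

$$\kappa=\alpha+\rho^{1/3}.$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and fix $\omega,\delta>0$. There is $c>0$ with the following property. Let $\eta\le c$ and*

$$\eta^{-2-\delta}\le\kappa\le e^{c/\eta},$$

*and start (1) at any point with $|\theta_{0,i}|\le R_i-\omega$ for all $i\in E$. Then for every $T\ge1$, with probability at least $1-Te^{-c/\eta}$,*

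$$\max_{i\in E}|\theta_{t,i}|<\omega\qquad\text{for all }\ \frac{\log\kappa}{c\,\eta}\le t\le T.$$

The proof is given in Appendix A.2. The score enters only through $G$ and $\sigma$. In particular, the graph is erased even if Adam starts at the true DAG or at the global minimizer of the subproblem. The time bound is optimal up to the logarithm, since each step has size $O(\eta)$.

The mechanism can be described informally with an edge $x$ and its reverse $y$. The penalty holds $y$ in a well of curvature about $\kappa$, where Adam is stable only if $\sqrt{v^y}\gtrsim\eta\kappa$. The second moment $v^y$ decays, and it is replenished only when $y$ makes a jump of size about $\eta$. Each jump gives $x$ an inward gradient about $\eta$ times that of $y$. Hence $\sqrt{v^x}\gtrsim\eta^2\kappa$ almost all the time. When this number is large, it suppresses the score gradient of $x$, while the inward pushes are normalized to full steps.

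The counterpart of Theorem 1 for the outer iteration follows (Appendix A.3).

**Corollary 1.** *Suppose Assumptions 1 and 2 hold on every box. Run QPM, or ALM with $\alpha_1\ge0$, using $\rho_k=\rho_0b^k$. Solve the $k$-th subproblem by $\lceil\eta_k^{-A}\rceil$ steps of Adam with learning rate $\eta_k=\eta_0\gamma^k$, where $A>1$ and $b^{-1/6}<\gamma<1$. Then almost surely, if the sequence $\theta^{(k)}_E$ is bounded, it converges to zero.*

Thus the method does converge to a DAG, but that DAG does not depend on the data. This happens even though the learning rate decays geometrically.

### 3.3 Other Constraint Terms

The collapse is not specific to power series with nonnegative coefficients.

**Theorem 3.** *Replace Assumption 1 by the following conditions.*

- *The function $h$ is nonnegative and real analytic on a neighborhood of $\mathcal B$.*
- *On $\mathcal B$, we have $\theta_i\,\partial_ih\ge0$ for every $i\in E$.*
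- *Every $i\in E$ has a partner $j\in E\setminus\{i\}$ such that, on $\mathcal B$, both $\partial_ih$ and $\partial_jh$ are nonzero whenever $\theta_i\theta_j\ne0$.*

*Then there is $A>0$ such that Theorem 2 holds with $\alpha+\rho$ in place of $\kappa$ and $\eta^{-A}$ in place of $\eta^{-2-\delta}$.*

For DAGs, the last two conditions say that $h$ never rewards a stronger edge and that it acts on both edges of every two-cycle.

## 4 Sharpness of the Threshold

Below the threshold, Adam retains the solutions of the constrained problem.

**Definition 1.** *Let $\theta^*$ be feasible and interior to $\mathcal B$. Let $Z=\{j\in E:\theta_j^*=0\}$, and let $S$ be the set of all other coordinates. We call $\theta^*$ a nondegenerate solution if $f$ is $C^2$ near $\theta^*$ and*

$$\nabla_Sf(\theta^*)=0,\qquad \nabla^2_{SS}f(\theta^*)\succ0,\qquad \partial_jH(\theta^*_E\odot\theta^*_E)>0\ \text{ for all }j\in Z.$$

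The last condition says that every absent edge would violate the constraint. For least squares with generic data and $n>d$, regressing each variable on its predecessors in any ordering gives such a point. The global minimizer is one of them.

**Theorem 4.** *Suppose Assumption 1 holds. Fix a nondegenerate solution $\theta^*$ and $K>0$. Assume that $\|u_t-\nabla f(\theta_t)\|_\infty\le\bar\sigma$ for all $t$, and put*

$$\epsilon=\bar\sigma+\eta+\kappa^{-1}+\alpha\eta^2+\rho\eta^4.$$

*If $\epsilon\le c$, $\|\theta_0-\theta^*\|_2\le c$ and $\|\theta_{0,Z}\|_\infty\le K(\eta+\kappa^{-1})$, then*

$$\|\theta_t-\theta^*\|_2^2\le C\left(e^{-c\eta t}\|\theta_0-\theta^*\|_2^2+\epsilon\right)\qquad\text{for all }t\ge0.\tag{2}$$

The proof is given in Appendix A.4. The noise condition is compatible with Assumption 2. Hence the exponent in $\alpha\approx\eta^{-2}$ is optimal in every dimension and for all admissible $\beta_1,\beta_2$.

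**Remark 1.** Suppose that $\nabla_Zf(\theta^*)\neq0$. At a stationary point of $L$ near $\theta^*$, some $j\in Z$ has $|q_j|\asymp1$, and hence $|\theta_j|\le C/\kappa$. It follows that $\partial_{jj}^2L\ge c\kappa-C$. Gradient descent is therefore linearly stable there only for $\kappa=O(\eta^{-1})$. Adam tolerates roughly the square of the multiplier that gradient descent tolerates, and no more. This gives a precise form to the intermediate position that Ng et al. (2022) observed for Adam.

For QPM, Theorem 4 reaches only $\rho\approx\eta^{-4}$. This is the value at which a steady oscillation of size $\eta$ would overpower the score. However, the oscillation need not be steady, and the exponent $6$ in Theorem 2 cannot be lowered.

Consider the bivariate model $X_2=2X_1+N_2$ with unit noise variances, as in Ng et al. (2022). With $\theta=(x,y)=(W_{12},W_{21})$, the population least squares score has gradient $(x-2,\,5y-2)$. Take $h=x^2y^2$, which is $h_{\rm poly}$ with $\mu=1/\sqrt2$.

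**Theorem 5.** *In this model, fix $\beta_2\in[0.99,1)$, $\delta\in(0,1)$ and $\omega\in(0,10^{-3}]$. Run RMSprop from the true DAG $(2,0)$ with $\alpha=0$ and $\|u_t-\nabla f(\theta_t)\|_\infty\le\omega/4$. If $\eta\le c$ and $\eta^{-7/2}\le\rho\le\eta^{-6+\delta}$, then $|x_t-2|\le\omega$ and $|y_t|\le C\eta$ for all $t$.*

Appendix B shows that the trajectory alternates between short bursts and long calm periods, and that the true edge recovers during the latter. Spikes of this kind were described by Ma et al. (2022). The calm periods reflect the geometric convergence of Adam on degenerate polynomials, whose local form is due to Bai et al. (2026).

## 5 Resolving the Collapse

Collapse occurs because a tiny reverse edge exerts a force on a strong edge, and Adam normalizes that force to a full step. We therefore seek a constraint term that acts only on the weakest edges of each cycle. Such a term has partial derivatives that vanish on open sets, so it cannot be analytic.

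Let $h$ satisfy Assumption 1 with $H$ convergent everywhere. Let $\psi$ be an even $C^\infty$ function with $\psi=0$ on $[0,1]$, $\psi'>0$ on $(1,4)$ and $\psi=1$ on $[4,\infty)$. Applying $\psi$ entrywise, define the multiscale constraint term

$$h_{\rm ms}(\theta)=\sum_{n\in\mathbb Z}2^{-n^2}H\big(\psi(2^n\theta_E)\big).$$

Summing a set function over level sets is the idea behind the extension of Lovász (1983), which is smoothed here.

**Theorem 6.** *Use $h_{\rm ms}$ in place of $h$ in (1).*

*(a) The function $h_{\rm ms}$ is $C^\infty$, and the conditions $h_{\rm ms}(\theta)=0$, $\nabla h_{\rm ms}(\theta)=0$ and $h(\theta)=0$ are equivalent.*

*(b) Fix $\mathcal B$, $G$ and $\omega>0$. Let $\eta\le c$, $\alpha+\rho\ge C$ and $t\ge C/\eta$. Suppose that $\theta_s\in\mathcal B$ and $\|u_{s,E}\|_\infty\le G$ for all $s\le t$. Then thresholding $\theta_t$ at $\omega$ gives a feasible graph, and $q_i(\theta_t)=0$ whenever $|\theta_{t,i}|\ge4\omega$.*

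*(c) Fix a nondegenerate solution $\theta^*$. For every $\epsilon\in(0,c]$ there is $c_\epsilon>0$ such that (2) holds whenever*

$$\eta\le c_\epsilon,\quad \alpha+\rho\ge1/c_\epsilon,\quad \sup_t\|u_t-\nabla f(\theta_t)\|_\infty\le\epsilon,\quad \|\theta_0-\theta^*\|_2\le c,\quad \|\theta_{0,Z}\|_\infty\le\epsilon.$$

The proof is given in Appendix A.5. Parts (b) and (c) place no upper bound on the penalty, and neither the learning rate nor the number of steps depends on it. By part (a), Theorem 1 still applies. Part (b) remains true if only the scales $\omega/8\le2^{-n}\le\max_iR_i$ are kept, so a step needs only $O(1+\log(\max_iR_i/\omega))$ evaluations of $H$ and its gradient.

## 6 Conclusion

Raising the penalty is what secures acyclicity in continuous structure learning. Under stochastic Adam it also erases the graph once $\alpha+\rho^{1/3}$ passes $\eta^{-2}$. One must therefore decrease the learning rate fast enough or change the method, for example by using a constraint term that leaves strong edges untouched.

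The results have limits. The thresholds are sharp in their exponents, but we have not estimated the constants. The exponent $6$ is shown to be attained for RMSprop on two variables, and other settings may collapse earlier in the range $\eta^{-4}\lesssim\rho\lesssim\eta^{-6}$. The convergence guarantees in Theorems 4 and 6(c) are local. Theorem 2 does not cover noiseless gradients, values of $\kappa$ beyond $e^{c/\eta}$, or constraints built from path products or sigmoid masks.

## Appendix A. Proofs

In both appendices, $\eta$ is taken sufficiently small in terms of the fixed quantities.

### A.1 Basic Properties of Adam

**Lemma 1.** *Consider one coordinate of (1), with arbitrary gradients $g_t$. Put $D_t=\sqrt{v_t}+\varepsilon_t$ and $r=\beta_1/\sqrt{\beta_2}<1$.*

*(i) We have $|m_t|\le C\sqrt{v_t}$ and $|\theta_{t+1}-\theta_t|\le C_0\eta$.*

*(ii) For $s\le t$, we have $\big|m_t-(1-\beta_1)\sum_{k=s}^t\beta_1^{t-k}g_k\big|\le Cr^{t-s}\sqrt{v_t}$.*

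*(iii) If $g_k\ge0$ for $s\le k<t$, then $\theta_t\le\theta_s+C\eta-c\eta\sum_{k=s}^{t-1}g_k/D_k$.*

*(iv) For $t\ge1$, we have $|g_t|\le C_1\eta^{-1}(1+\sqrt{v_t})\max\{|\theta_{t-1}|,|\theta_t|,|\theta_{t+1}|\}$.*

*Proof.* Note that $\eta_t\asymp\eta$ and $0<\varepsilon_t\le\varepsilon$. Since $v_t\ge(1-\beta_2)\beta_2^{t-k}g_k^2$, we have $\beta_1^{t-k}|g_k|\le Cr^{t-k}\sqrt{v_t}$. Summing over $k\le t$ gives (i), and summing over $k<s$ gives (ii).

Under the hypothesis of (iii), part (ii) gives $m_k\ge(1-\beta_1)g_k-Cr^{k-s}\sqrt{v_k}$. Summing the updates proves (iii).

For (iv), combine $(1-\beta_1)g_t=m_t-\beta_1m_{t-1}$ with $|m_k|=D_k|\theta_{k+1}-\theta_k|/\eta_k$ and $v_{t-1}\le v_t/\beta_2$. ∎

### A.2 Proof of Theorems 2 and 3

In both theorems, $\theta_iq_i(\theta)\ge0$ on $\mathcal B$. The next lemma contains everything else we need about the constraint term.

**Lemma 2.** *Under Assumption 1, set $\kappa=\alpha+\rho^{1/3}$, $a=1$ and $b=3$. Under the hypotheses of Theorem 3, set $\kappa=(\alpha+\rho)^{1/b}$ and $a=b$, for a suitable fixed $b\ge1$. Let $\kappa\ge1$, and let $j$ be the partner of $i$. Then for $\theta,\theta'\in\mathcal B$:*

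*(P1) $\|q(\theta)\|_\infty\le C\kappa^b$.*

*(P2) If $|\theta_i|\ge\omega/2$, then $\kappa|\theta_j|\le C(1+|q_j(\theta)|)$.*

*(P3) Fix $\gamma>0$. If $|\theta_i'|\ge\omega/2$, $|\theta_j'|\ge\gamma\eta$ and $\|\theta-\theta'\|_\infty\le C_0\eta$, then $|q_j(\theta)|\le C_\gamma\eta^{-a}|q_i(\theta')|$.*

*Proof.* Property (P1) follows from $\|q\|_\infty\le C(\alpha+\rho)$.

Suppose Assumption 1 holds. Then $|\partial_jh|\le C|\theta_j|$ on $\mathcal B$. When $|\theta_i|\ge\omega/2$, the monomial $z_iz_j$ gives

$$h\ge c\theta_j^2,\qquad|\partial_ih|\ge c\theta_j^2,\qquad|\partial_jh|\ge c|\theta_j|.$$

Hence $|q_j|\ge c(\alpha|\theta_j|+\rho|\theta_j|^3)$. Together with $\rho^{1/3}|\theta_j|\le1+\rho|\theta_j|^3$, this proves (P2).

For (P3), $h$ is nonnegative with bounded Hessian near $\mathcal B$, so

$$h(\theta)\le h(\theta)+h(2\theta'-\theta)\le2h(\theta')+C\eta^2\le C_\gamma h(\theta').$$

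Also $|\theta_j|\le C_\gamma|\theta_j'|$. With $\lambda=\alpha+\rho h(\theta')$, we obtain $|q_j(\theta)|\le C_\gamma\lambda|\theta'_j|$ and $|q_i(\theta')|\ge c\gamma\eta\,\lambda|\theta_j'|$. This proves (P3).

Now suppose the hypotheses of Theorem 3 hold. We use the Łojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4): if $\phi_1,\phi_2$ are analytic near a compact box and every zero of $\phi_1$ in the box is a zero of $\phi_2$, then $|\phi_1|\ge c|\phi_2|^n$ on the box for some $n\ge1$.

Zeros of $h$ are critical points, so each of $h$, $\partial_ih$ and $\partial_jh$ vanishes only where $\theta_i\theta_j=0$. Thus all three have magnitude at least $c|\theta_j|^n$ when $|\theta_i|\ge\omega/2$, for a common exponent $n$. Consequently $|q_i|$ and $|q_j|$ are at least $c(\alpha+\rho)|\theta_j|^{2n}$. Taking $b=2n$ gives (P2), and gives (P3) in view of (P1). ∎

We now prove the conclusion of Theorem 2 under the condition $\eta^{-(a+1+\delta)}\le\kappa\le e^{c/\eta}$. This is Theorem 2 when $a=1$. With $\delta=1$, it yields Theorem 3 with $A=b(b+2)$. Define

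$$\nu=\frac{\delta}{4(a+1+\delta)},\qquad \ell=\log\kappa,\qquad M=\Big\lceil\frac{2b\ell}{\log(1/\beta_2)}\Big\rceil,\qquad N=\Big\lfloor\frac{\nu\ell}{2\log(1/\beta_2)}\Big\rfloor.$$

Since $\eta$ is small, $\kappa$ is large. We have $M\asymp N\asymp\ell$, $4N\le M$, and

$$\eta^{-a-1}\le\kappa^{1-4\nu},\qquad\beta_2^M\le\kappa^{-2b},\qquad\beta_2^{-4N}\le\kappa^{2\nu}.\tag{3}$$

Fix $i\in E$ with partner $j$. Write $x_t=\theta_{t,i}$ and $y_t=\theta_{t,j}$, and use superscripts $x,y$ for the corresponding coordinates of $g,m,v$. Split time into consecutive blocks of length $N$. Call a block *quiet* if $\theta_k\in\mathcal B$ and $|g_k^y|\le\sigma/2$ at each of its steps. Let $J_{s,t}$ be the number of quiet blocks contained in $[s,t]$.

The following estimate holds along every trajectory.

**Lemma 3.** *Suppose that $\theta_k\in\mathcal B$ for all $k\le t$, and that $|x_k|\ge\omega/2$ for $s\le k\le t$. Then*

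$$|x_t|\le|x_s|+C_2\,\eta\ell\,(1+J_{s,t})-c_2\,\eta\,(t-s)/\ell.$$

*Proof.* By Lemma 1(i), $x_k$ has constant sign on $[s,t]$. We take it to be positive, the other case being symmetric. By (P1), all edge coordinates of $|g_k|$ and $\sqrt{v_k}$ are at most $C\kappa^b$ up to time $t$.

Call a time $\tau$ *exceptional* if $\sqrt{v_\tau^x}\le\kappa^\nu$. In Steps 1 and 2, we show that for every exceptional $\tau\in[s+M,t]$, the interval $[\tau-4N,\tau]$ contains a quiet block.

**Step 1: the second moment of the partner is small.** Since $\tau$ is exceptional,

$$|q_i(\theta_k)|\le G+|g_k^x|\le C\kappa^\nu\beta_2^{-(\tau-k)/2}\qquad(k\le\tau).\tag{4}$$

Because $M\le C\ell$, we can fix $\gamma>0$ so small that $\zeta=2C_1^2\gamma^2$ satisfies $\zeta\le1/2$ and $(1-\zeta)^{-M}\le\kappa^\nu$. For $\tau-M<k<\tau$, let $Y_k=\max\{|y_{k-1}|,|y_k|,|y_{k+1}|\}$.

- If $Y_k\le\gamma\eta$, Lemma 1(iv) gives $(g_k^y)^2\le\zeta(1+v_k^y)$.
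- If $Y_k>\gamma\eta$, apply (P3) with $\theta=\theta_k$ and with $\theta'$ the iterate that attains $Y_k$. By (4), $|g_k^y|\le C\eta^{-a}\kappa^\nu\beta_2^{-(\tau-k)/2}$.

In both cases, $w_k=\beta_2^{\tau-k}v_k^y$ satisfies

$$(1-\zeta)w_k\le w_{k-1}+C\eta^{-2a}\kappa^{2\nu}.$$

By (3), $w_{\tau-M}\le C$. Iterating gives $w_k\le CM\eta^{-2a}\kappa^{3\nu}\le\eta^{-2a}\kappa^{4\nu}$. Using (3) again,

$$\sqrt{v_k^y}\le\eta^{-a}\kappa^{3\nu}\qquad(\tau-4N<k<\tau).\tag{5}$$

**Step 2: the gradient of the partner is small.** By (P2), $\kappa|y_k|\le C(1+|g_k^y|)$ on $[s,t]$. Insert this and (5) into Lemma 1(iv), and use the first inequality of (3). For $\tau-4N<k<\tau$, we get

$$|g_k^y|\le C\kappa^{-\nu}\Big(1+\max_{|k'-k|\le1}|g_{k'}^y|\Big).$$

Start from the bound $|g^y_k|\le C\kappa^b$ on $[\tau-4N,\tau]$. Apply the last inequality $n_0=\lceil b/\nu\rceil+1$ times, removing one time from each end of the interval at every application. This yields

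$$|g_k^y|\le C\kappa^{-\nu}\le\sigma/2\qquad(\tau-4N+n_0\le k\le\tau-n_0).$$

This interval has length at least $2N$, so it contains a quiet block.

A given block lies in $[\tau-4N,\tau]$ for at most $4N$ values of $\tau$. The number $n_e$ of exceptional times in $[s,t]$ therefore satisfies

$$n_e\le M+4NJ_{s,t}.\tag{6}$$

**Step 3: the edge moves inward.** On $[s,t]$ we have $q_i\ge0$, so $g_k^x\ge-G$, and hence $g_k^x\ge|g_k^x|-2G$. Lemma 1(ii) gives

$$m_k^x\ge(1-\beta_1)|g_k^x|-3G-Cr^{k-s}\sqrt{v_k^x}.$$

At a time $k$ that is not exceptional, it follows that

$$x_{k+1}-x_k\le-c\eta\,\frac{|g_k^x|}{\sqrt{v_k^x}}+C\eta\,(\kappa^{-\nu}+r^{k-s}).\tag{7}$$

Among any $2M$ consecutive times that are not exceptional, at least one has $(1-\beta_2)(g_k^x)^2\ge(1-\sqrt{\beta_2})v_k^x$. Otherwise $v_k^x\le\sqrt{\beta_2}\,v_{k-1}^x$ at all of them. The last would then have $v_k^x\le C\beta_2^M\kappa^{2b}\le C$ and would be exceptional.

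The interval $[s,t)$ contains at least $(t-s)/(2M)-1-n_e$ disjoint runs of this kind. Sum (7), and bound each exceptional step by $C_0\eta$, to obtain

$$x_t-x_s\le C\eta(1+n_e)+C\eta\kappa^{-\nu}(t-s)-c\eta(t-s)/M.$$

For large $\kappa$, the middle term is at most half the magnitude of the last. The lemma now follows from (6). ∎

**Quiet blocks are rare.** Condition on the past at a time $k$ with $\theta_k\in\mathcal B$. For $z\in[-G,G]$, Assumption 2 gives

$$\sigma^2\le\mathbb E(u_{k,j}-z)^2\le\sigma^2/4+4G^2\,\mathbb P(|u_{k,j}-z|>\sigma/2).$$

This probability is thus at least $p=3\sigma^2/(16G^2)$. The same bound holds for $|z|>G$, by comparison with the nearest endpoint. Taking $z=-q_j(\theta_k)$ shows that each block is quiet with conditional probability at most $(1-p)^N$.

Put $\xi=(1-p)^{N/2}\le\kappa^{-c}$. Conditioning block by block gives $\mathbb E\,\xi^{-J_{s,t}}\le(1+\xi)^{t-s}$. By Markov's inequality,

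$$\mathbb P\Big(J_{s,t}>\frac{\omega}{8C_2\eta\ell}+\frac{c_2(t-s)}{2C_2\ell^2}\Big)\le\exp\Big(-\frac c\eta-\frac{c(t-s)}\ell\Big).$$

Sum over $i\in E$ and $0\le s\le t\le T$. Since $\ell\le1/\eta$, the total is at most $Te^{-c/\eta}$ after decreasing $c$.

**Completion of the proof.** Choose the constant in $\kappa\le e^{c/\eta}$ so that $C_2\eta\ell\le\omega/8$. Outside the event just bounded, every interval $[s,t]\subseteq[0,T]$ as in Lemma 3 satisfies

$$|x_t|\le|x_s|+\frac\omega4-\frac{c_2\eta(t-s)}{2\ell}.\tag{8}$$

Suppose that the iterates lie in $\mathcal B$ up to time $t\le T$. If $|x_t|\ge\omega/2$, take the smallest $s$ such that $|x_k|\ge\omega/2$ on $[s,t]$. Either $s=0$ or $|x_s|\le\omega/2+C_0\eta$. In all cases,

$$|x_{t+1}|\le\max\{|x_0|,\omega/2\}+\omega/4+2C_0\eta\le R_i.$$

By induction, the iterates stay in $\mathcal B$ up to time $T$. For $t\ge C\ell/\eta$, inequality (8) rules out $s=0$. Therefore $|x_t|\le3\omega/4+C_0\eta<\omega$. ∎

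### A.3 Proof of Corollary 1

Since $b^{1/3}>\gamma^{-2}$, there is $\delta>0$ such that $\kappa_k\ge\eta_k^{-2-\delta}$ for all large $k$. Fix an integer $R$ and a rational $\omega>0$. Consider the event

$$\|\theta_E^{(k-1)}\|_\infty\le R-\omega,\qquad\log\kappa_k\le k^2,\qquad\|\theta_E^{(k)}\|_\infty\ge\omega.$$

By Theorem 2, for large $k$ it has probability at most $\lceil\eta_k^{-A}\rceil e^{-c/\eta_k}$, which is summable. By the Borel–Cantelli lemma, almost surely only finitely many of these events occur for each pair $(R,\omega)$.

If $\theta_E^{(k)}$ is bounded, then $\alpha_k=O(\rho_k)$, so the first two conditions hold for some $R$ and all large $k$. Hence $\|\theta_E^{(k)}\|_\infty<\omega$ eventually, for every $\omega>0$. ∎

### A.4 Proof of Theorem 4

**Lemma 4.** *Fix a nondegenerate solution $\theta^*$ and a sufficiently small closed ball $U$ centered at it. Let $\epsilon\le c$ and $\|\theta_0-\theta^*\|_2\le c$. Suppose that, whenever $\theta_0,\dots,\theta_t\in U$,*

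$$\max\{\eta,\ \|\theta_{t,Z}\|_\infty,\ \|q_S(\theta_t)\|_\infty,\ \|u_t-\nabla f(\theta_t)\|_\infty\}\le\epsilon.$$

*Then the iterates never leave $U$, and (2) holds.*

*Proof.* Let $\bar f(\theta_S)=f(\theta_S,0)-f(\theta^*)$. On the projection of $U$, this function is smooth and strongly convex, with minimum $0$ at $\theta_S^*$.

Suppose inductively that $\theta_0,\dots,\theta_t$ lie in the concentric ball of half the radius. Then $\theta_{t+1}\in U$. Fix $i\in S$ and put $\phi=\partial_i\bar f(\theta_{t,S})$. For $k\le t$, we have

$$|g_{k,i}|\le C,\qquad|g_{k,i}-\phi|\le C\epsilon+C\eta(t-k).$$

Hence $D_{t,i}\le C$ and $|m_{t,i}-(1-\beta_1^{t+1})\phi|\le C\epsilon$.

If $|\phi|$ exceeds a large constant times $\epsilon$, then $\phi\,(\theta_{t+1,i}-\theta_{t,i})\le-c\eta\phi^2$. Otherwise this product is at most $C\eta\epsilon$ by Lemma 1(i), and $\phi^2\le C\epsilon$. Sum over $i$, and use smoothness and $\|\nabla\bar f\|_2^2\ge c\bar f$, to get

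$$\bar f(\theta_{t+1,S})\le(1-c\eta)\bar f(\theta_{t,S})+C\eta\epsilon.$$

Since $\bar f\asymp\|\theta_S-\theta_S^*\|_2^2$ and $\|\theta_{t+1,Z}\|_\infty\le\epsilon$, this gives (2) at time $t+1$. When $\epsilon$ and $\|\theta_0-\theta^*\|_2$ are small, (2) places $\theta_{t+1}$ in the smaller ball, which closes the induction. ∎

We now verify the hypothesis of the lemma. For each $j\in Z$, Definition 1 provides a monomial of $H$ that is linear in $z_j$ and has all its other variables in $S$. On a small ball $U$, we therefore have

$$|q_j|\ge c(\alpha|\theta_j|+\rho|\theta_j|^3)\ge c(\kappa|\theta_j|-1).$$

The score gradients are bounded on $U$, so $g_{t,j}$ has the sign of $\theta_{t,j}$ whenever $|\theta_{t,j}|\ge C/\kappa$. Apply Lemma 1(i) and (iii) to each excursion of $|\theta_j|$ above $C/\kappa+C_0\eta$. As long as the iterates stay in $U$, this gives

$$\|\theta_{t,Z}\|_\infty\le\Delta:=C(\eta+\kappa^{-1}).$$

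Since $h(\theta^*)=0$, every monomial of $H$ contains a variable from $Z$. Thus $h\le C\Delta^2$ and $\|\nabla_Sh\|_\infty\le C\Delta^2$, and

$$\|q_S(\theta_t)\|_\infty\le C(\alpha\Delta^2+\rho\Delta^4)\le C(\alpha\eta^2+\rho\eta^4+\kappa^{-1}).$$

Lemma 4 applies with $C\epsilon$ in place of $\epsilon$. ∎

### A.5 Proof of Theorem 6

Call $F\subseteq E$ *forbidden* if it is the set of variables of a monomial of $H$ with positive coefficient. Put $\pi_F(\theta)=\min_{i\in F}|\theta_i|$. Then $h(\theta)=0$ exactly when $\pi_F(\theta)=0$ for every forbidden $F$.

**Part (a).** Derivatives of order $k$ of the $n$-th term of $h_{\rm ms}$ are uniformly $O(2^{kn-n^2})$, so $h_{\rm ms}$ is $C^\infty$. That term is positive exactly when $2^n\pi_F>1$ for some forbidden $F$. Hence $h_{\rm ms}$ and $h$ have the same zeros.

All contributions to $\partial_ih_{\rm ms}$ have the sign of $\theta_i$. This derivative is nonzero exactly when, for some $n$ and some forbidden $F\ni i$, we have $2^n\pi_F>1$ and $2^n|\theta_i|<4$. This has two consequences:

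- (M1) If $\partial_ih_{\rm ms}\ne0$, then $|\theta_i|<4\pi_F$ for some forbidden $F\ni i$.
- (M2) If $F\ni i$ is forbidden and $|\theta_i|<2\pi_F$, then $\partial_ih_{\rm ms}\ne0$. To see this, choose $n$ with $2^n\pi_F\in(1,2]$.

At an infeasible point, some forbidden $F$ has $\pi_F>0$, and (M2) applies to its weakest coordinate. At a feasible point, the gradient vanishes because $h_{\rm ms}\ge0$.

**Part (b).** Let $\Lambda=\alpha+\rho$, and fix a forbidden $F$. By (M2) and compactness, for each $i\in F$ we have $|q_i|\ge c\Lambda$ on

$$\mathcal K_i=\{\theta\in\mathcal B:\ \pi_F\ge\omega/4,\ |\theta_i|\le\tfrac32\pi_F\}.$$

All edge gradients up to time $t$ are $O(\Lambda)$, so $D_{k,i}\le C\Lambda$. For large $\Lambda$ and $\theta_k\in\mathcal K_i$, the gradient $g_{k,i}$ therefore has the sign of $\theta_{k,i}$, and $|g_{k,i}|/D_{k,i}\ge c$. By Lemma 1(iii), there is a constant $n_1$ such that $n_1$ consecutive steps in $\mathcal K_i$ reduce $|\theta_i|$ by at least $\eta$.

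Let $s+n_1\le t$. If $\pi_F(\theta_s)\ge\omega/2$ and $i$ attains this minimum, the next $n_1$ iterates lie in $\mathcal K_i$, because $\eta$ is small. In all cases,

$$\pi_F(\theta_{s+n_1})\le\max\{\pi_F(\theta_s)-\eta,\ \omega/2+C_0n_1\eta\}.$$

Hence $\pi_F(\theta_t)<\omega$ for $t\ge C/\eta$ and every forbidden $F$. The thresholded graph is therefore feasible, and (M1) gives the second assertion.

**Part (c).** Choose the ball $U$ so small that $|\theta_i|\ge4|\theta_j|$ on $U$ for all $i\in S\cap E$ and $j\in Z$. Every forbidden set meets $Z$, so (M1) gives $q_S=0$ on $U$.

Each $j\in Z$ belongs to a forbidden subset of $S\cup\{j\}$, in which it is the weakest coordinate. By (M2) and compactness, if $\Lambda$ is large in terms of $\epsilon$, then $g_{t,j}$ has the sign of $\theta_{t,j}$ whenever $\theta_t\in U$ and $|\theta_{t,j}|\ge\epsilon$. Lemma 1 gives $\|\theta_{t,Z}\|_\infty\le\epsilon+C\eta\le2\epsilon$ while the iterates are in $U$. Lemma 4 completes the proof. ∎

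## Appendix B. Bivariate Example: Proof of Theorem 5

**Setup.** We argue up to the first time at which $|x_t-2|>\omega$, and show that there is no such time. Write $\beta=\beta_2$, and set

$$\bar\eta=\frac\eta{\sqrt{1-\beta}},\qquad\chi=(32\rho\bar\eta^3)^{-1/3},\qquad z_t=\frac{y_t}{\bar\eta},\qquad\hat g_t=\chi^3g_t^y,\qquad w_t=\frac{\chi^6v_t^y}{1-\beta}.$$

The range of $\rho$ gives $c\eta^{1-\delta/3}\le\chi\le C\eta^{1/6}$. Since $q^y=2\rho x^4y^3$, the recursion for $y$ becomes

$$\hat g_t=(x_t/2)^4z_t^3+\chi^3u_t^y,\qquad w_t=\beta w_{t-1}+\hat g_t^2,\qquad z_{t+1}=z_t-\frac{\hat g_t}{\sqrt{w_t}+\hat\varepsilon},$$

where $\hat\varepsilon=O(\chi^3)$. When $|z_t|\le2$, we have $|u_t^y|\le3$, and so

$$0.99\le\hat g_t/z_t^3\le1.01\ \text{ if }|z_t|\ge10\chi,\qquad|\hat g_t|\le1010\chi^3\ \text{ otherwise}.\tag{9}$$

Steps of $z$ have size at most $1$, and they point toward zero when $|z_t|\ge10\chi$. By induction, $|z_t|\le2$ and $w_t\le C$ at all times. In particular, $|y_t|\le C\eta$.

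We divide time into *rounds* of four phases, of which the first three may be empty. A round starts at a time $t$ with $\sqrt{w_{t-1}}\le1000\chi^2$, as is the case at $t=0$.

**Phase 1: rest.** This phase lasts while $|z_t|\le100\chi$, possibly forever. Here $\hat g_t^2=O(\chi^6)$, so the bound $\sqrt{w_t}\le1000\chi^2$ persists. At the first time after the phase, $\sqrt{w_{t-1}}\le z_t^2/10$.

**Phase 2: growth.** This phase lasts while $|z_t|\le0.3$. If $|z_t|>100\chi$ and $\sqrt{w_{t-1}}\le z_t^2/10$, then (9) gives

$$\sqrt{w_t}+\hat\varepsilon\le z_t^2\Big(\sqrt{0.01+0.303^2}+O(\chi)\Big)\le0.33z_t^2.$$

The step therefore has size at least $3|z_t|$. Hence $|z_{t+1}|\ge2|z_t|$ and $\sqrt{w_t}\le z_{t+1}^2/10$, so both hypotheses persist.

The doubling also gives $\sqrt{w_t}+\hat\varepsilon\le C(\chi^2+|z_t|^3)$, and so

$$|z_{t+1}|/\chi\ge c\min\{(|z_t|/\chi)^3,\ 1/\chi\}.$$

After $O(1)$ doublings, $|z_t|/\chi$ is at least squared at each step until $|z_t|\ge c$. Another $O(1)$ doublings end the phase. Its length is thus $O(\log\log(1/\eta))$.

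**Phase 3: burst.** Let $t_*$ be the first time in the round with $|z_t|>0.3$, so that $\sqrt{w_{t_*}}\ge0.0267$. Let $t_0\ge t_*$ be the first time with $z_t^2\le\sqrt{w_t}$. The phase consists of the times $t_*\le t<t_0$.

If $t_*<t<t_0$ and $\sqrt{w_{t-1}}\ge0.0267$, then (9) gives

$$\hat g_t^2\ge0.98w_t^{3/2}\ge0.025w_t.$$

Thus $\beta w_{t-1}\le0.975w_t$, and $\beta\ge0.99$ implies $w_t\ge1.01w_{t-1}$. Since $w_t<z_t^4\le16$ in this phase, we conclude that $t_0-t_*=O(1)$ and $w_{t_0}\asymp1$.

**Phase 4: decay.** This phase runs from $t_0$ through the first time $t_1$ with $\sqrt{w_{t_1}}\le1000\chi^2$. The next round starts at $t_1+1$.

We claim that $P_t=z_t^2/\sqrt{w_t}\le1$ throughout the phase. Suppose that this holds at some $t<t_1$.

- If $|z_t|<10\chi$, then (9) gives $|z_{t+1}|\le12\chi$, so $P_{t+1}\le1$.
- Otherwise, $z_{t+1}=(1-s_t)z_t$ with $0.98P_t\le s_t\le1.01P_t$. Hence $P_{t+1}\le P_t(1-s_t)^2/\sqrt\beta$. This is at most $1$, as one sees by treating $P_t\le1/2$ and $P_t>1/2$ separately.

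This proves the claim. It also shows that $|z_{t+1}|\le\max\{|z_t|,12\chi\}$. Moreover, since $w_t\le C$, the value $|z_t|$ contracts by a fixed factor while it exceeds any fixed positive level. After $O(1)$ steps, $|z_t|$, and then $w_t$, therefore remain below any prescribed positive constant for the rest of the phase.

By the claim and (9), $\hat g_t^2\le Cw_t^{3/2}$. Thus

$$\beta w_{t-1}\le w_t\le\frac{\beta w_{t-1}}{1-C\sqrt{w_t}}$$

once $w_t$ is small. It follows first that $w_t$ decays geometrically, so that $\sum_t\sqrt{w_t}\le C$, and then that

$$z_t^4\le w_t\asymp\beta^{t-t_0}\quad(t_0\le t\le t_1),\qquad\beta^{t_1-t_0}\asymp\chi^4.\tag{10}$$

In particular, $t_1-t_0\asymp\log(1/\eta)$.

**Effect on the true edge.** Put $B=\eta/\chi^3$. The penalty gradient of $x$ is

$$q_t^x=2\rho x_t^3y_t^4\asymp Bz_t^4.$$

Consider a complete round during which $x_t\le2-\omega/2$. Then $-1\le u_t^x\le-\omega/4$, so $x$ can decrease only when $q_t^x>\omega/4$. We bound the losses phase by phase.

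- In Phase 1, $q_t^x=O(\eta\chi)$, so $x$ does not decrease.
- In Phases 2 and 3, $x$ loses $O(\eta\log\log(1/\eta))$.
- In Phase 4, (10) gives $q_t^x\le CB\beta^{t-t_0}$. If $q_{t_*}^x\ge2$, then $\sqrt{v_t^x}\ge cB\beta^{(t-t_0)/2}$, and the loss at step $t$ is at most $C\eta\beta^{(t-t_0)/2}$. If $q_{t_*}^x<2$, then $B\le C$, and only $O(1)$ steps have $q_t^x>\omega/4$. In either case the total loss is $O(\eta)$.

For the gain, note that $v_t^x\le C(1+B^2\beta^{t-t_0})$ in Phase 4. At time $t=t_1-n$, (10) and the lower bound on $\chi$ give

$$v_t^x\le C\big(1+\eta^{2\delta/3}\beta^{-n}\big),\qquad q_t^x\le C\eta\chi\beta^{-n}.$$

During the last $c\log(1/\eta)$ steps of the round, we therefore have $v_t^x\le C$ and $g_t^x\le-\omega/8$. Each of these steps increases $x$ by at least $c\eta$. The net change over the round is at least

$$c\eta\log(1/\eta)-C\eta\log\log(1/\eta)>0.$$

An excursion of $x$ below $2-\omega/2$ consists of complete rounds and at most two partial ones. A partial round loses $O(\eta\log(1/\eta))$, since Phase 1 loses nothing and the other phases last $O(\log(1/\eta))$ steps. Hence

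$$x_t\ge2-\omega/2-C\eta\log(1/\eta)>2-\omega.$$

Finally, $g_t^x>0$ whenever $x_t>2+\omega/4$, so $x_t\le2+\omega/4+\bar\eta<2+\omega$. Thus $|x_t-2|\le\omega$ for all $t$. ∎
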